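# On the Dominant Manifolds that Training Creates in Nonlinear Reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question in Reservoir Computing (RC) is whether least-squares training confines a nonlinear network to a low-dimensional manifold that carries the right dynamics. We answer it for fast, weakly driven tanh reservoirs of fixed size, trained by ridge regression on a finite record without injected noise. Training tunes the closed loop to an equilibrium with a nilpotent block of dimension $kd$, where $d$ is the number of inputs and the ridge parameter selects $k$. The linearization at this equilibrium does not depend on the data. If its other eigenvalues are stable, the trained network is locally differentially $kd$-dominant and has an attracting invariant manifold. The dynamics on this manifold converge, with derivatives, to a least-squares polynomial differential equation of order $k$ for the data. If one eigenvalue is unstable, training fails for every informative signal. We prove stability for generic weakly coupled reservoirs and for two classes of wide reservoirs at any contracting gain. In particular, ten neurons learn the Lorenz attractor, and Liénard limit cycles are learned from one scalar channel. Finally, we show that globally dominant reservoirs cannot represent hidden variables, and we find the sharp threshold for global dominance of wide diagonal reservoirs.

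## I. Introduction

A recurrent network that imitates a dynamical system must do more than fit a trajectory: its surplus directions have to decay once it runs on its own. Reservoir Computing (RC) is the simplest setting for this problem. A fixed network is driven by a signal, a linear readout is fitted by least squares, and the readout then replaces the input [1]. The closed loop often reproduces the attractor behind the signal, but it can also be unstable transversally to the data [2].

Kaplan, Padoan and Bizyaeva [3] showed that training a *linear* reservoir creates a dominant invariant subspace with imaginary spectrum. They proposed differential $p$-dominance [4] as the framework for nonlinear reservoirs. They left open when training provably induces it, and how their link with Dynamic Mode Decomposition (DMD) extends beyond diagonal reservoirs.

We address both questions for their nonlinear model. The network and the training record stay fixed, while the input scale, the time constant and the ridge parameter tend to zero at related rates. In this limit one matrix, computable before any data are seen, decides whether training succeeds. When it does, we identify both the dimension of the dominant manifold and the vector field on it. The dimension can exceed the number of inputs, in which case the network has reconstructed unobserved variables.

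Section II fixes the model and recalls dominance theory. Section III proves the main theorem and relates it to earlier work. Section IV verifies its hypothesis for several classes of reservoirs and derives consequences for attractors. Section V treats global dominance. Section VI discusses the scope of the results.

## II. Background

### A. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $A^\dagger$ for the pseudoinverse, and $\partial G$ for the Jacobian of $G$. The orthogonal projector onto a subspace $\mathcal S$ is $\Pi_{\mathcal S}$. Inertia $(p,0,n-p)$ means $p$ negative and $n-p$ positive eigenvalues. A nonzero real-analytic function on a connected open set is nonzero almost everywhere.

We use the center manifold theorem with parameters [5]. Let $\dot a=G_c(a,w,K)$, $\dot w=G_f(a,w,K)$ be a smooth system with an equilibrium at $(0,0,K_*)$. Suppose that its Jacobian in $(a,w)$ there is block diagonal, with imaginary spectrum in the first block and a Hurwitz second block. Then for every finite $s\ge1$ there is a $C^s$ function $H(a,K)$ near $(0,K_*)$, with $H=0$ and $\partial_aH=0$ at that point, such that
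$$G_f=\partial_aH\,G_c\qquad\text{on the graph } w=H(a,K).\tag{1}$$

### B. Reservoir Computing

Following [3], we consider
$$\gamma^{-1}\dot r=-r+f(Wr+\sigma)+W_{\rm in}u,\qquad r\in\mathbb R^n,\quad u\in\mathbb R^d,\tag{2}$$
where $f=\tanh$ acts entrywise and $\|W\|<1$. The reservoir starts from a fixed state at time $-T_0<0$ and is driven until time $T$.

Let $\langle\cdot\rangle$ be the average with respect to a fixed probability measure on $[0,T]$. This covers continuous records, finitely many snapshots, and concatenated experiments whose transitions carry no weight. The readout $W_{\rm out}$ minimizes
$$\langle\|W_{\rm out}r-u\|^2\rangle+\beta\|W_{\rm out}\|_F^2 .\tag{3}$$
The trained reservoir is
$$\gamma^{-1}\dot r=-r+f(Wr+\sigma)+W_{\rm in}W_{\rm out}r,\qquad y=W_{\rm out}r .\tag{4}$$

### C. $p$-Dominance

**Definition 1** (strict $p$-dominance [4]). The system $\dot r=G(r)$ is strictly $p$-dominant with rate $\lambda\ge0$ on a convex set $\mathcal B$ if there are $\eta>0$ and a constant symmetric $P$ of inertia $(p,0,n-p)$ such that
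$$\partial G(r)^\top P+P\,\partial G(r)+2\lambda P\preceq-\eta I\qquad(r\in\mathcal B).\tag{5}$$
Dominance is *global* if $\mathcal B=\mathbb R^n$.

For a constant Jacobian $A$ and any real $\lambda$, such a $P$ exists exactly when $A+\lambda I$ has $p$ eigenvalues in the open right half-plane and $n-p$ in the open left half-plane [4, Prop. 1]. Averaging (5) along segments shows that the difference $\delta$ of two trajectories in $\mathcal B$ satisfies
$$\tfrac{d}{dt}\,\delta^\top P\delta\le-2\lambda\,\delta^\top P\delta .\tag{6}$$

## III. Dominant Manifolds in Trained Nonlinear Reservoirs

We first expand the driven state in monomials of the input and its derivatives. We then show that ridge regression acts as a cutoff in this expansion, and finally we close the loop.

### A. Scaling and Dictionary

Fix an integer $k\ge1$ and a number $\alpha>0$ such that none of $\alpha,2\alpha,\dots,k\alpha$ is an integer. Let $x_l\in\mathbb R^d$ be a variable standing for $u^{(l)}$, and let $\partial_t$ be the formal derivative defined by $\partial_tx_l=x_{l+1}$.

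The *weight* of a monomial $m$ in these variables is its total number of derivatives. Its *level* is
$$\ell(m)=\deg m+\alpha\operatorname{wt}m .$$
Put $\ell_*=1+\alpha k$. By the choice of $\alpha$, the only monomials of level $\ell_*$ are the components of $x_k$. The *dictionary* is the finite set
$$\mathcal D=\{m:\ell(m)<\ell_*\}.$$
Let $N$ be its size and $\ell_-$ its largest level.

The members of $\mathcal D$ depend only on $x=(x_0,\dots,x_{k-1})\in\mathbb R^{kd}$, and they include $1$ and every component of $x$. We collect them in a vector $\psi(x)\in\mathbb R^N$ and define $E\in\mathbb R^{d\times N}$ by $E\psi(x)=x_0$. Every monomial of weight less than $k$ belongs to $\mathcal D$ once $\alpha$ is large. For $k=1$, the dictionary consists of all monomials in $u$ of degree at most $\lceil\alpha\rceil$.

We fix a reservoir $(W,B,\sigma)$ and let $\varepsilon\to0$ with
$$W_{\rm in}=\varepsilon B,\qquad\gamma=\varepsilon^{-\alpha},\qquad\beta=\varepsilon^{\theta},\qquad\ell_*+\ell_-<\theta<2\ell_* .\tag{7}$$
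If $n=N$, we also allow $\beta=0$. For functions of the variables $x_l$, the symbol $o(1)$ denotes convergence to zero on compact sets, together with all derivatives under consideration.

**Assumption 1** (informative data). The signal $u$ is $C^{k+1}$ on $[-T_0,T]$, and $\langle\psi\psi^\top\rangle\succ0$, where $\psi$ is evaluated along $x(t)=(u(t),\dots,u^{(k-1)}(t))$.

The signal need not come from a dynamical system. Its *least-squares equation* is
$$y^{(k)}=F(y,\dots,y^{(k-1)}),\qquad F=\Theta\psi,\qquad\Theta=\langle u^{(k)}\psi^\top\rangle\langle\psi\psi^\top\rangle^{-1},\tag{8}$$
with vector field $X(x)=(x_1,\dots,x_{k-1},F(x))$. If $u$ solves an equation of order $k$ whose right-hand side is spanned by $\mathcal D$, then (8) is that equation.

### B. The Trained Readout

Let $\bar r$ be the unique solution of $\bar r=f(W\bar r+\sigma)$, and put
$$\xi=W\bar r+\sigma,\qquad D=\operatorname{diag}f'(\xi),\qquad J_0=-I+DW .$$
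There is a unique formal series $\mathcal R=\sum_mR_m\,m$, with $R_m\in\mathbb R^n$, such that
$$\partial_t\mathcal R=-\mathcal R+f(W\mathcal R+\sigma)+Bx_0 .\tag{9}$$
Indeed, its constant term must be $\bar r$, and for $m\ne1$ equation (9) expresses $J_0R_m$ through $B$ and coefficients of lower level. By induction, $R_m$ is analytic in $(W,\sigma)$ and is a homogeneous polynomial of degree $\deg m$ in $B$. The coefficient matrix of $x_l$ is
$$L_l=-J_0^{-l-1}B .$$
Set $R=[R_m]_{m\in\mathcal D}\in\mathbb R^{n\times N}$, $L=[L_0,\dots,L_{k-1}]$ and $\mathcal S=\operatorname{Im}L$.

**Lemma III.1** (Response expansion). *Let $\Delta=\operatorname{diag}(\varepsilon^{\ell(m)})_{m\in\mathcal D}$ and*
$$\Phi_\varepsilon(x,x_k)=R\Delta\psi(x)+\varepsilon^{\ell_*}L_kx_k .$$
*As functions of $(x,x_k,x_{k+1})$,*
$$\gamma^{-1}\partial_t\Phi_\varepsilon=-\Phi_\varepsilon+f(W\Phi_\varepsilon+\sigma)+\varepsilon Bx_0+\varepsilon^{\ell_*}o(1).\tag{10}$$
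*If $u$ is $C^{k+1}$, the solution of (2) satisfies $r(t)=\Phi_\varepsilon(x(t),u^{(k)}(t))+o(\varepsilon^{\ell_*})$ uniformly on $[0,T]$.*

*Proof.* The polynomial $\Phi_1$ is the part of $\mathcal R$ of level at most $\ell_*$. The series that contain only higher levels form an ideal closed under $\partial_t$. By (9), the Taylor series of the analytic function
$$e=\partial_t\Phi_1+\Phi_1-f(W\Phi_1+\sigma)-Bx_0$$
lies in this ideal.

The error in (10) is $e$ evaluated at the variables $\varepsilon^{1+\alpha l}x_l$, and this substitution multiplies each monomial $m$ by $\varepsilon^{\ell(m)}$. Let $\ell_+$ be the smallest level above $\ell_*$. The Taylor series converges absolutely near zero, so the error is $O(\varepsilon^{\ell_+})$ on bounded complex sets. Cauchy's estimates give the same bound for its derivatives.

Thus $\Phi_\varepsilon(x(t),u^{(k)}(t))$ solves (2) up to $o(\varepsilon^{\ell_*})$. Equation (2) contracts at rate $\gamma(1-\|W\|)$. On $[0,T]$, the distance to $r(t)$ is therefore $O(e^{-\gamma(1-\|W\|)T_0})+o(\varepsilon^{\ell_*})$. ∎

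**Assumption 2** (expressive reservoir). $\operatorname{rank}R=N$.

Under this assumption, define
$$K_*=ER^\dagger,\qquad J_*=J_0+BK_* .\tag{11}$$
Neither matrix depends on the data. Since $K_*R=E$, we have $K_*\bar r=0$, $K_*L_0=I$, and $K_*L_l=0$ for $0<l<k$. Hence
$$J_*L_0=0,\qquad J_*L_l=L_{l-1}\quad(0<l<k).$$
So $\mathcal S$ is an invariant subspace of dimension $kd$ on which $J_*$ is nilpotent.

**Definition 2** (admissible reservoir). The reservoir is *admissible* for $(k,\alpha)$ if Assumption 2 holds and the other $n-kd$ eigenvalues of $J_*$ have negative real part.

**Lemma III.2** (Limit of the readout). *Under Assumptions 1 and 2, the matrix $K=\varepsilon W_{\rm out}$ converges to $K_*$, and*
$$K\,\Phi_\varepsilon(x,F(x))=\varepsilon x_0+\varepsilon^{\ell_*}o(1).\tag{12}$$

*Proof.* The matrix $K$ minimizes $\langle\|Kr-\varepsilon u\|^2\rangle+\beta\|K\|_F^2$. Put $\mu=\beta\varepsilon^{-2\ell_*}$ and $\Gamma=\varepsilon^{\ell_*}\Delta^{-1}$. By (7),
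$$\mu\to\infty,\qquad\Gamma\to0,\qquad\mu\Gamma\to0 .$$
Every $d\times n$ matrix has a unique representation
$$K=K_*+C\Gamma R^\dagger+\mu^{-1/2}Z,\qquad C\in\mathbb R^{d\times N},\quad ZR=0,$$
and then $KR\Delta\psi=\varepsilon x_0+\varepsilon^{\ell_*}C\psi$.

By Lemma III.1, $r=R\Delta\psi+\varepsilon^{\ell_*}\varrho$, where $\varrho\to L_ku^{(k)}$ uniformly on $[0,T]$. Divide the objective by $\varepsilon^{2\ell_*}$ and subtract the constant $\mu\|K_*\|_F^2$. The result is
$$\langle\|C\psi+K\varrho\|^2\rangle+\|Z\|_F^2+\mu\big(\|K_*+C\Gamma R^\dagger\|_F^2-\|K_*\|_F^2\big).$$
This is a quadratic polynomial in $(C,Z)$. With $M=K_*L_k$, its coefficients converge to those of
$$\langle\|C\psi+Mu^{(k)}\|^2\rangle+\|Z\|_F^2 .$$
The limit is strictly convex by Assumption 1, so the minimizers converge: $C\to-M\Theta$ and $Z\to0$. It follows that $K\to K_*$ and $C\psi+KL_kF\to-MF+MF=0$, which is (12).

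If $n=N$ and $\beta=0$, the term in $Z$ and the penalty are absent, and the same argument applies. ∎

### C. The Dominant Manifold

**Theorem III.3** (Creation of a dominant manifold by training). *Let Assumptions 1 and 2 hold, and train the reservoir with the scaling (7).*

*Suppose that the reservoir is admissible, and let $s\ge1$ be an integer. There are $\lambda>0$ and a ball $\mathcal B$ centered at $\bar r$, both independent of $\varepsilon$ and of the data, such that the following hold as $\varepsilon\to0$.*

1. *For all small $\varepsilon$, the trained reservoir (4) is strictly $kd$-dominant on $\mathcal B$ with rate $\lambda\gamma$.*
2. *It has a locally invariant $C^s$ manifold $\mathcal M_\varepsilon$ of dimension $kd$. Trajectories approach $\mathcal M_\varepsilon$ at exponential rate at least $\lambda\gamma$ while they remain in $\mathcal B$.*
3. *For every closed ball $\Omega\subset\mathbb R^{kd}$ and all small $\varepsilon$, there is an embedding $\iota_\varepsilon:\Omega\to\mathcal M_\varepsilon$ in which (4) reads $\dot x=X_\varepsilon(x)$, $y=Y_\varepsilon(x)$. Moreover,*
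$$X_\varepsilon\to X\quad\text{and}\quad Y_\varepsilon\to x_0\qquad\text{in }C^s(\Omega).$$
4. *The forecast $y$ started from $r(T)$ converges to the solution of (8) with initial value $x(T)$, uniformly on compact subintervals of its forward interval of existence.*

*If instead $J_*$ has an eigenvalue with positive real part, there is a fixed ball centered at $\bar r$ that, for all small $\varepsilon$, contains every training state and is left by almost every trajectory of (4).*

*Proof.* The closed loop is $\gamma^{-1}\dot r=G(r,K)$, where
$$G(r,K)=-r+f(Wr+\sigma)+BKr .$$
We have $G(\bar r,K_*)=0$ and $\partial_rG(\bar r,K_*)=J_*$. In the admissible case, $\mathcal S$ has a complementary $J_*$-invariant subspace. Choose a basis $V$ of it and $\lambda>0$ such that $J_*V=VJ_f$ and $J_f+J_f^\top\preceq-4\lambda I$.

*Part 1.* The matrix $J_*+\lambda I$ has $kd$ eigenvalues in the open right half-plane and the rest in the open left half-plane. So $J_*$ satisfies (5) with $p=kd$. By continuity, the same $P$ works for $\partial_rG(r,K)$ when $(r,K)$ is near $(\bar r,K_*)$. Lemma III.2 gives the claim.

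*Part 2.* Write $r=\bar r+La+Vw$ and $G=LG_c+VG_f$. Fix an integer $s'>\max(s,\ell_*)$, and let $H$ be a $C^{s'}$ function satisfying (1). Put $\chi=w-H(a,K)$ and $\mathcal M_\varepsilon=\{\chi=0\}$. By (1) and the fundamental theorem of calculus,
$$\partial_r\chi\;G=A\chi,\qquad A=\int_0^1\big(\partial_wG_f-\partial_aH\,\partial_wG_c\big)(a,H+\tau\chi,K)\,d\tau .\tag{13}$$
The matrix $A$ is continuous and equals $J_f$ at $(\bar r,K_*)$. After shrinking $\mathcal B$, we have $A+A^\top\preceq-2\lambda I$ there. Hence $\|\chi\|$ decays at rate at least $\lambda\gamma$.

*Part 3.* Let $\phi_\varepsilon(x)=\Phi_\varepsilon(x,F(x))$. Substitute $x_k=F$ and $x_{k+1}=\partial F\,X$ in (10), and use (12). This gives
$$G(\phi_\varepsilon,K)=\gamma^{-1}\partial\phi_\varepsilon\,X+\varepsilon^{\ell_*}o(1).\tag{14}$$
Write $\phi_\varepsilon=\bar r+La_\varepsilon+Vw_\varepsilon$. The maps $a_\varepsilon$ and $w_\varepsilon$ are polynomials of bounded degree with coefficients $O(\varepsilon)$. Define
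$$h_\varepsilon=\varepsilon^{-\ell_*}\big(w_\varepsilon-H(a_\varepsilon,K)\big),\qquad\iota_\varepsilon=\phi_\varepsilon-\varepsilon^{\ell_*}Vh_\varepsilon,$$
so that $\iota_\varepsilon$ takes values in $\mathcal M_\varepsilon$.

We first show that $h_\varepsilon\to0$ uniformly on $\Omega$. By (13) and (14), along solutions of $\dot x=X(x)$ in a compact set,
$$\gamma^{-1}\tfrac d{dt}h_\varepsilon=Ah_\varepsilon+o(1).$$
There is $t_0>0$ such that every solution through $\Omega$ extends backward for time $t_0$ within a fixed compact set. Integrating over that time gives
$$\sup_\Omega\|h_\varepsilon\|=O(\varepsilon^{-\ell_*}e^{-\lambda\gamma t_0})+o(1)\to0 .$$

Next, replace $H(\cdot,K)$ by its Taylor polynomial of degree $s'-1$ at zero. Since $a_\varepsilon$ and its derivatives are $O(\varepsilon)$, this changes $H(a_\varepsilon,K)$ by $O(\varepsilon^{s'})$ in $C^s(\Omega)$. Thus $h_\varepsilon$ is a polynomial of bounded degree plus a term that is $O(\varepsilon^{s'-\ell_*})$ in $C^s(\Omega)$. All norms on such polynomials are equivalent, so $h_\varepsilon\to0$ in $C^s(\Omega)$.

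A nonlinear monomial that contains a component of $x_l$ has level above $1+\alpha l$. Also, $\ell_*>1+\alpha l$ for $l<k$. Therefore
$$\partial a_\varepsilon=(I+o(1))\,\Lambda,\qquad\Lambda=\operatorname{diag}(\varepsilon^{1+\alpha l}I_d)_{l<k},\qquad\|\Lambda^{-1}\|=(\gamma\varepsilon^{\ell_*})^{-1}.\tag{15}$$
The map $a_\varepsilon\circ\Lambda^{-1}$ has Jacobian close to $I$ on the convex set $\Lambda\Omega$. So $a_\varepsilon$, and with it $\iota_\varepsilon$, is an embedding.

In the coordinate $x$, the dynamics on $\mathcal M_\varepsilon$ are
$$X_\varepsilon=\gamma\,(\partial a_\varepsilon)^{-1}G_c(\iota_\varepsilon,K).$$
By (14) and $h_\varepsilon\to0$, we have $G_c(\iota_\varepsilon,K)=\gamma^{-1}\partial a_\varepsilon X+\varepsilon^{\ell_*}o(1)$ in $C^s(\Omega)$. Now (15) gives $X_\varepsilon-X\to0$ in $C^s(\Omega)$. Finally, $Y_\varepsilon=\varepsilon^{-1}K\iota_\varepsilon\to x_0$ by (12).

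*Part 4.* Choose $\Omega$ so that its interior contains the solution of (8) on the given interval. Use the coordinates $r=\iota_\varepsilon(x)+V\chi$. By (15), the full closed loop satisfies
$$\dot x=X_\varepsilon(x)+O(\varepsilon^{-\ell_*}\|\chi\|),\qquad\dot\chi=\gamma A\chi .\tag{16}$$
Lemma III.1 gives $r(T)=\iota_\varepsilon(x(T))+O(\varepsilon^{\ell_*})$. By (15), the forecast therefore starts at $x=x(T)+O(\gamma^{-1})$ and $\chi=O(\varepsilon^{\ell_*})$. While $x\in\Omega$, the state stays in $\mathcal B$, and the error term in (16) is $O(e^{-\lambda\gamma(t-T)})$. The claim follows from Grönwall's inequality and $y=Y_\varepsilon(x)+O(\gamma^{-k})$.

*The unstable case.* Choose $\lambda'>0$ such that $J_*-\lambda'I$ has an eigenvalue in the open right half-plane and none on the imaginary axis. As in Part 1, (5) holds on a closed ball around $\bar r$ with $-\lambda'\gamma$ in place of $\lambda$, and $v^\top Pv<0$ for some $v$.

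By (6), two trajectories whose initial difference is a nonzero multiple of $v$ separate exponentially until one of them leaves the ball. The closed set of states that never leave thus meets each line parallel to $v$ at most once. It is null by Fubini's theorem. The training states tend to $\bar r$ by Lemma III.1. ∎

By (16), a compact asymptotically stable set of $X_\varepsilon$ in the interior of $\Omega$ is asymptotically stable for the whole network. Note also that the training error is $O(\gamma^{-k})$ in both cases of the theorem, so a small error does not distinguish success from failure.

### D. Connection to Dynamic Mode Decomposition and Earlier Work

For $k=1$, equation (8) is the estimate that generator extended DMD [6] gives for the Koopman generator acting on the coordinate functions. Equivalently, it is the regression of [7] without sparsification. For $\alpha<1$ it is continuous-time DMD with an intercept. The link with DMD found in [3] therefore extends to nonlinear, non-diagonal reservoirs.

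The count of dominant modes changes, however. In [3] it is the rank of $\langle rr^\top\rangle$. Here Lemma III.1 shows that exactly $N$ eigenvalues of this matrix exceed $\beta$, while the manifold has dimension $kd<N$. The nonlinear monomials supply the vector field and add no dynamical modes.

Several earlier works are related to Theorem III.3. Hart, Hook and Dawes [8] give an existence theorem for a readout that reproduces the dynamics, but do not show that regression finds it. The observer and internal-model theories [9], [10] show that an exact readout embeds the signal generator in the closed loop. As [2], [10] and [11] stress, exact fitting does not decide transverse stability. Bollt [12] and Gauthier et al. [13] relate reservoirs to polynomial autoregression.

The closest work is that of Kim and Bassett [14]. They introduced the expansion of the state in monomials of the input and its derivatives, and used it to program feedback by matching coefficients. Their derivation rests on a linearized approximation, and the closed loop is checked numerically. Oishi et al. [15] design the input layer to obtain an attracting slow submanifold, and support the design by linear analysis and simulation. Theorem III.3 concerns the readout that regression actually returns and proves convergence of the exact nonlinear closed loop.

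Two further ideas in the proof are borrowed. Lemma III.2 is an instance of the flat limit, in which kernel regression becomes polynomial regression [16], [17]. The recovery of prescribed dynamics from an unfolded degenerate equilibrium goes back to [18], [19].

## IV. Admissible Reservoirs

Admissibility is an open condition. We first show that its rank part is generic as soon as it is dimensionally possible.

**Lemma IV.1** (Generic rank). *If $n\ge N$, Assumption 2 holds for almost every $(W,B,\sigma)$ with $\|W\|<1$.*

*Proof.* By analyticity, one example with $n=N$ suffices, since isolated neurons can be appended. Let $\mathcal P$ be the $N$-dimensional algebra of polynomials modulo the monomials outside $\mathcal D$. The derivation $\partial_t$ acts nilpotently on $\mathcal P$, so $\mathcal L=(1+\partial_t)^{-1}$ exists. We view the rows of $R$ as elements $\mathcal R_i\in\mathcal P$, and let $\mathcal V$ be their span.

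Append a neuron with bias $\sigma'$ and input weights $b$, which listens to the existing neurons with small weights $c$ and feeds nothing back. This preserves $\|W\|<1$ and the existing rows. The new row is
$$\mathcal L\big(f(c^\top\mathcal R+\sigma')+b^\top x_0\big).$$

Suppose that all such rows lie in $\mathcal V$. Taking $c=0$ shows that $\mathcal V$ contains $1$ and the components of $\mathcal Lx_0$. Differentiating once and twice at $c=0$, with $\sigma'\ne0$, shows that $\mathcal Lv$ and $\mathcal L(v^2)$ lie in $\mathcal V$ for all $v\in\mathcal V$. Since $\mathcal L$ is injective, $\mathcal L\mathcal V=\mathcal V$. Hence $\mathcal V$ contains the components of $x_0$ and is closed under $\partial_t$ and under squares. By polarization it is closed under products, so $\mathcal V=\mathcal P$.

Thus the rank can be raised by one neuron at a time, starting from the empty reservoir, until it reaches $N$. ∎

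The spectral part of admissibility can fail on an open set. Take $d=k=1$, $\alpha<1$, $n=2$ and $W=\omega I$ with $0<\omega<1$. Choose distinct positive biases, so that $J_0=-\operatorname{diag}(c_1,c_2)$ with $c_1\ne c_2$. The remaining eigenvalue of $J_*$ is
$$\operatorname{tr}J_*=-c_1+(c_1-c_2)\frac{\bar r_2L_{0,1}}{\bar r_2L_{0,1}-\bar r_1L_{0,2}},$$
which takes every real value as $B$ varies.

### A. Weakly Coupled Reservoirs

**Theorem IV.2** (Generic admissibility at weak coupling). *For every $(k,\alpha)$ there is $n_0$ with the following property. For $n\ge n_0$ and almost every $(W_1,B,\sigma)$, the reservoir with $W=gW_1$ is admissible for all small $g>0$.*

*If $k=1$, one may take $n_0=N$, and for small $g$ the trained reservoir of Theorem III.3 is globally $d$-dominant for all small $\varepsilon$.*

*Proof.* We construct a matrix $U(g)$, the same for all reservoirs, such that $\tilde R(g)=R\,U(g)$ is analytic at $g=0$ and generically injective there. It will be invertible for $g\neq0$ and will mix only columns of equal degree.

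*Degrees zero and one.* Keep the column $\bar r$, which tends to $f(\sigma)$. Replace $L_0,\dots,L_{k-1}$ by
$$g^{-l}(-J_0)^{-k}(I+J_0)^lB=(-J_0)^{-k}(DW_1)^lB,\qquad0\le l<k .$$
This is an invertible substitution with coefficients $O(g^{1-k})$. At $g=0$ the new blocks are $(\operatorname{diag}f'(\sigma)\,W_1)^lB$. No nontrivial combination of their columns vanishes for all reservoirs.

*Degree $j\ge2$.* Suppose that a nontrivial real combination of the current columns of degree $j$ vanishes at $g=0$ for all reservoirs of all sizes. Divide it by $g$ and substitute it for a column that occurs in it. Repeat this step while possible.

The process stops. Indeed, Lemma IV.1 provides a reservoir with an $N\times N$ minor that is a nonzero analytic function of $g$. Each step lowers the order of vanishing of this minor at zero by one.

*Generic injectivity.* Columns of different degrees have different homogeneity in $B$. So no nontrivial combination of the columns of $\tilde R(0)$ vanishes for all reservoirs. Equivalently, the rows of $\tilde R(0)$, collected over all reservoirs, span $\mathbb R^N$. A direct sum of at most $N$ reservoirs therefore makes $\tilde R(0)$ injective. Let $n_0$ be its size. By analyticity, $\tilde R(0)$ is injective almost everywhere for each $n\ge n_0$. For such a reservoir,
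$$K_*=E\,U(g)\,\tilde R(g)^\dagger=O(g^{1-k}).\tag{17}$$

*Spectrum.* With $\zeta=1/(1+z)$, we have
$$\det\big(\zeta(zI-J_*)\big)=\det(I-\zeta DW)\,\det Q(\zeta),\qquad Q(\zeta)=I-\sum_{l\ge0}\zeta^{l+1}K_*(DW)^lB .$$
By (17), the terms with $l\ge k$ sum to $O(g)$ on $|\zeta|\le2$. So $Q$ is within $O(g)$ of a matrix polynomial of degree at most $k$ on this disc.

Moreover, $Q(0)=I$, and near $z=0$,
$$Q=I-K_*(zI-J_0)^{-1}B=I-\sum_{l\ge0}z^lK_*L_l=O(z^k).$$
These $k+1$ Hermite conditions force $Q(\zeta)\to(1-\zeta)^kI$ uniformly on $|\zeta|\le2$. By Rouché's theorem, $J_*$ has exactly $kd$ eigenvalues with $|1+z|\ge\frac12$. These are the zero eigenvalues on $\mathcal S$, so the reservoir is admissible.

*The case $k=1$.* Let $b_i$ and $v_i$ be the rows of $B$ and $W_1B$. For $\deg m=j\ge2$, induction in (9) gives
$$(R_m)_i=g^jc_mf^{(j)}(\sigma_i)\,m(v_i)+O(g^{j+1}),\qquad c_m>0 .$$
We may thus take $U(g)$ diagonal. Row $i$ of $\tilde R(0)$ then consists of $N$ linearly independent functions of $(\sigma_i,b_i,v_i)$. When $B$ has rank $d$, the $v_i$ can be prescribed freely through $W_1$. Hence $N$ rows suffice.

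Finally, $K_*\to K_0$ as $g\to0$, where $K_0B=I$. The matrix $-I+BK_0$ satisfies (5) with $p=d$ and rate $\frac12$. The Jacobian $\partial_rG(r,K)$ differs from it by $O(g)+o(1)$, uniformly in $r\in\mathbb R^n$. ∎

### B. Wide Reservoirs at Any Contracting Gain

Let $\mathcal N$ be the span of the columns $R_m$ with $\deg m\ne1$. When $\mathcal N$ is nearly orthogonal to $\mathcal S$, the compression argument of [3] applies.

**Lemma IV.3** (Compression criterion). *Under Assumption 2, the reservoir is admissible if*
$$\|\Pi_{\mathcal S^\perp}BK_*\Pi_{\mathcal S^\perp}\|<1-\|W\| .$$
*Moreover, $\|BK_*\Pi_{\mathcal S^\perp}\|\to0$ along any sequence of reservoirs for which, with a fixed $c>0$,*
$$\|B\|=O(\sqrt n),\qquad R^\top R\succeq cnI,\qquad\|\Pi_{\mathcal N}L\|=o(\sqrt n).\tag{18}$$

*Proof.* Since $\mathcal S$ is invariant, the remaining eigenvalues of $J_*$ are those of its compression to $\mathcal S^\perp$. The hypothesis makes the symmetric part of this compression negative definite.

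Put $\tilde L=L-\Pi_{\mathcal N}L$. Then $K_*$ consists of the first $d$ rows of $(\tilde L^\top\tilde L)^{-1}\tilde L^\top$. Under (18), the inverse is $O(1/n)$, and $\tilde L^\top\Pi_{\mathcal S^\perp}=-(\Pi_{\mathcal N}L)^\top\Pi_{\mathcal S^\perp}=o(\sqrt n)$. ∎

The criterion holds automatically if $\operatorname{Im}B\subset\mathcal S$. This corresponds to the restricted-controllability design of [15].

**Theorem IV.4** (Admissibility of wide reservoirs).

1. *(Arbitrary connectivity, quadratic dictionary.) Let $k=1$ and $1<\alpha<2$. Consider a sequence $(W,\sigma)$ with $n\to\infty$ and $\|W\|\le\rho<1$. Assume that $n^{-1}\sum_if''(\xi_i)^2\|W_i\|^4$ is bounded away from zero, where $W_i$ is row $i$ of $W$. If $B$ has independent standard Gaussian entries, the reservoir is admissible with probability tending to one.*
2. *(Modular connectivity, arbitrary dictionary.) Let $(W_0,\sigma_0)$, with $\|W_0\|<1$, be a module for which the $N$ polynomial maps $B_0\mapsto R_m(B_0)$ are linearly independent. Take uncoupled copies of it, with independent input matrices drawn from a standard multivariate Student law with $\nu\in(2,6]$ degrees of freedom. A standard Gaussian law is also allowed if $\mathcal D$ has degree at most two. Almost surely, (18) holds and the reservoir is admissible for every sufficiently large number of copies.*

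By Lemma IV.1, almost every module with at least $N$ neurons qualifies in Part 2.

*Proof.* By Lemma IV.3, it suffices to verify (18), in probability for Part 1 and almost surely for Part 2. Below, $c$ and $C$ are positive constants independent of $n$.

*Part 1.* The singular values of $A_0=(I-DW)^{-1}$ lie in $[\frac12,\frac1{1-\rho}]$, and $L=A_0B$. Row $i$ of $WL$ is a Gaussian vector $v_i$ with covariance $s_i^2I_d$, where $\|W_i\|/2\le s_i\le C$. By (9), the elements of $\mathcal N$ are
$$\mathbf n(t,Q)=t\bar r+A_0\big[f''(\xi_i)\,v_i^\top Qv_i\big]_{i=1}^n,\qquad t\in\mathbb R,\quad Q=Q^\top .$$
Since $\operatorname{Var}(v_i^\top Qv_i)=2s_i^4\|Q\|_F^2$, the hypothesis gives
$$\mathbb E\|\mathbf n\|^2\ge\tfrac14\mathbb E\|A_0^{-1}\mathbf n\|^2\ge cn\|Q\|_F^2 .$$
Since $|f''|\le2|f|$, it also gives $\|\bar r\|^2\ge cn$, and so
$$(\mathbb E\|\mathbf n\|^2)^{1/2}\ge\sqrt n\,(c|t|-C\|Q\|_F).$$
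Together these bounds yield $\mathbb E\|\mathbf n\|^2\ge cn(t^2+\|Q\|_F^2)$. In addition, $\mathbb EL^\top L\succeq\frac n4I$, and $\mathbb EL^\top\mathbf n=0$ because $L^\top\mathbf n$ is odd in $B$.

It remains to show that $R^\top R/n$ concentrates. Let $\kappa=1+\max_i\|v_i\|+\|B\|_F/\sqrt n$. Each column of $R$ has norm at most $C\sqrt n\,\kappa^2$, and its derivative with respect to $B$ has norm at most $C\kappa$. By the Gaussian Poincaré inequality $\operatorname{Var}\varphi\le\mathbb E\|\nabla\varphi\|^2$, every entry of $R^\top R/n$ has variance at most $C\,\mathbb E\kappa^6/n=O(n^{-1}\log^3n)$. This proves (18).

*Part 2.* Inner products of columns, divided by the number of copies, are empirical means over the input matrices. Let $\mathcal T$ be the space of bounded, compactly supported maps $\varphi$ of $B_0$ such that $\mathbb E\,\varphi^\top R_m=0$ whenever $\deg m\ne1$.

Suppose that $v\in L^2$ is orthogonal to $\mathcal T$. A linear functional that vanishes on the common kernel of finitely many functionals is a combination of them. Hence $v$ agrees almost everywhere with a combination of the $R_m$ with $\deg m\ne1$. No polynomial of degree three or more is square integrable for the Student law, and none occurs in the Gaussian case. So $v$ has only degrees zero and two, and is even. It follows that every odd map in $L^2$, in particular every column of $L$, lies in the closure of $\mathcal T$.

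The strong law of large numbers gives $\|B\|=O(\sqrt n)$. Applied to the copies with $\|B_0\|_F\le1$, it also gives $R^\top R\succeq cnI$ eventually.

Now take a column $v$ of $L$, and choose $\varphi\in\mathcal T$ within $\delta$ of it in $L^2$. Evaluate both on the sampled copies. Then $\varphi^\top R_m=o(n)$ for $\deg m\neq1$, so $\|\Pi_{\mathcal N}\varphi\|=o(\sqrt n)$. Therefore
$$\limsup n^{-1/2}\|\Pi_{\mathcal N}v\|\le\limsup n^{-1/2}\|v-\varphi\|\le\delta .$$
Letting $\delta\to0$ along a sequence proves (18). ∎

### C. Learned Attractors

In this subsection $\langle\cdot\rangle$ is the time average over $[0,T]$.

**Corollary IV.5** (Lorenz attractor from ten neurons). *Let $d=3$, $k=1$ and $\alpha=3/2$, so that $N=10$. Let $u$ solve the Lorenz equations with parameters $(10,28,8/3)$. For almost every $u(0)$, every $T>0$ and every admissible reservoir, $X_\varepsilon$ converges to the Lorenz vector field in $C^s$ on every ball. For small $\varepsilon$, the trained network has an attracting set that is singular hyperbolic within $\mathcal M_\varepsilon$ and is the continuation of the Lorenz attractor.*

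*By Theorem IV.2, this includes almost every weakly coupled reservoir with ten neurons, even for $\beta=0$.*

*Proof.* The Wronskian at time zero of the ten functions $m(u(t))$ is a polynomial in $u(0)$. We show that it is nonzero. After rescaling toward the origin, it suffices to treat the linearized system. Its eigenvalues are $-8/3$ and $(-11\pm\sqrt{1201})/2$, and the ten sums of at most two of them are distinct. In eigencoordinates, with generic initial data, the monomials are therefore independent exponentials.

So Assumption 1 holds for almost every $u(0)$, and $F$ is the Lorenz field. The Lorenz attractor is a singular-hyperbolic attracting set [20], and this property persists under $C^1$-small perturbations [21]. Theorem III.3 completes the proof. ∎

**Corollary IV.6** (Limit cycles from one channel). *Let $u$ be a hyperbolic stable periodic solution of $\ddot u=p_0(u)+p_1(u)\dot u$, with $p_0,p_1$ polynomials. Let $T$ be at least its period. Take $d=1$, $k=2$, and $\alpha$ such that $\deg p_0<1+2\alpha$ and $\deg p_1<\alpha$. For small $\varepsilon$, every admissible reservoir trained on $u$ alone is $2$-dominant on $\mathcal B$. It has an exponentially stable periodic orbit whose period and output waveform converge to those of $u$.*

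*Proof.* The dictionary spans functions $q_0(u)+q_1(u)\dot u$ with $q_0,q_1$ polynomials. By Sard's theorem, almost every value in the range of $u$ is crossed with both signs of $\dot u$. A function of this form that vanishes on the orbit therefore has $q_0=q_1=0$. Hence Assumption 1 holds, and (8) is the true equation. Hyperbolic stable cycles persist under $C^1$-small perturbations, and (16) gives stability in the full network. ∎

No transient appears in these data, yet the learned cycle is stable. Higher orders cover the scalar outputs of polynomial Lur'e systems. By the Cayley–Hamilton theorem, these solve equations $u^{(k)}=\sum_{l<k}\frac{d^l}{dt^l}p_l(u)$, whose right-hand sides have weight less than $k$.

## V. Global Dominance of Nonlinear Reservoirs

The condition proposed in [3] asks for (5) on all of $\mathbb R^n$. Theorem IV.2 achieves this for $k=1$. We now show that saturation restricts global dominance to first-order dynamics, whatever the training method.

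### A. An Obstruction from Saturation

**Theorem V.1** (No hidden variables). *Suppose that (4), with arbitrary weights, is globally strictly $p$-dominant for some $p<n-d$. Then $p\le d$. Moreover, the set $\mathcal A$ of states with bounded past is a Lipschitz graph over the output, and the outputs on $\mathcal A$ solve an autonomous Lipschitz equation $\dot y=g(y)$. In particular, if $d=1$ there is no nonconstant periodic orbit.*

*Proof.* Let $r\to\infty$ along a ray that is not orthogonal to any nonzero row of $W$. The Jacobian tends to $\gamma(-I+W_{\rm in}W_{\rm out})$, which therefore satisfies (5). This matrix acts as $-\gamma I$ on $\ker W_{\rm out}$, a space of dimension at least $n-d$. Since $p<n-d$, we must have $\lambda<\gamma$, and hence $p\le d$. Evaluating (5) on $\ker W_{\rm out}$ shows that $P$ is positive definite there.

By strictness we may assume $\lambda>0$. Integrating (6) from $-\infty$ gives $\delta^\top P\delta\le0$ for the difference $\delta$ of any two points of $\mathcal A$. This closed cone meets $\ker W_{\rm out}$ only at zero, so $\|\delta\|\le C\|W_{\rm out}\delta\|$ on it. Thus $r$ is a Lipschitz function of $y$ on the invariant set $\mathcal A$, and so is $\dot y$. ∎

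The set $\mathcal A$ contains the limit set of every bounded trajectory. In particular, the restriction to $\mathcal B$ in Corollary IV.6 cannot be removed when $n>3$.

### B. Dominant Diagonal Reservoirs

We finish with the model singled out in [3], namely $W=\omega I$ and $\sigma=\sigma_b\mathbf 1_n$, for $0<\omega<1$. All entries of $\xi$ now equal the solution $\xi_0$ of $\xi_0=\omega\tanh\xi_0+\sigma_b$.

**Theorem V.2** (Sharp threshold for diagonal reservoirs). *Let $k=1$ and $n\ge N$. For all $\sigma_b$ outside a discrete set and almost every $B$, the diagonal reservoir is admissible. For such a reservoir, put $S=2L_0K_*-I$. Under Assumption 1 and for small $\varepsilon$:*

1. *If $\omega(\|S\|+\operatorname{sech}^2\xi_0)<1$, the trained reservoir is globally strictly $d$-dominant.*
2. *If $\omega(1+\operatorname{sech}^2\xi_0)>1$, it is not globally strictly $p$-dominant for any $p<n$.*

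*If the rows of $B$ are drawn as in Part 2 of Theorem IV.4, then $\|S\|\to1$ almost surely as $n\to\infty$. For wide reservoirs the threshold is therefore*
$$\omega\,(1+\operatorname{sech}^2\xi_0)=1 .$$

*Proof.* Let $\kappa$ be the inverse of $t\mapsto t-\omega\tanh t$. The response of neuron $i$ to a constant input is $\varphi(b_i^\top x_0)$, where
$$\varphi(v)=\big(\kappa(\sigma_b+\omega v)-\sigma_b\big)/\omega .$$
The function $\kappa$ is analytic. It is not a polynomial, since $\kappa(t)-t$ is bounded and nonconstant. So for $\sigma_b$ outside a discrete set, which contains zero, the Taylor coefficients of $\varphi$ up to order $\lceil\alpha\rceil$ are nonzero.

Then $R$ is the Vandermonde matrix $[m(b_i)]$ with rescaled columns, and it has rank $N$ for almost every $B$. We have $J_0=-cI$ with $c=1-\omega\operatorname{sech}^2\xi_0$. Hence $\mathcal S=\operatorname{Im}B$, and Lemma IV.3 gives admissibility. The matrix $L_0K_*$ is a projector of rank $d$, so $S^2=I$ and $BK_*=\frac c2(I+S)$.

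*Part 1.* Put $\lambda=1-(\omega+c)/2>0$. For every $r$,
$$\partial_rG(r,K_*)+\lambda I=\tfrac c2S+\tfrac\omega2\Xi(r),$$
where $\Xi(r)$ is diagonal with entries in $[-1,1]$.

Take $P=-(S+S^\top)$. It is negative definite on the $+1$ eigenspace of $S$ and positive definite on the $-1$ eigenspace, so its inertia is $(d,0,n-d)$. Let $\varsigma=\|S\|$. From $S^2=I$ we obtain
$$S^\top P+PS=-2(I+S^\top S)\preceq-2(1+\varsigma^{-2})I .$$
We also obtain $P^2=2I+S^\top S+(S^\top S)^{-1}$, so that $\|P\|=\varsigma+\varsigma^{-1}$. The left-hand side of (5), for $G(\cdot,K_*)$, is therefore at most $(1+\varsigma^{-2})(\omega\varsigma-c)I$. This is negative definite by hypothesis, uniformly in $r$. The inequality persists for $K$ near $K_*$.

*Part 2.* At $r=-\sigma_b\mathbf 1_n/\omega$, the Jacobian $\partial_rG$ has $n-d$ eigenvalues equal to $-1+\omega$. Its other $d$ eigenvalues are near $-1+\omega+c=\omega\tanh^2\xi_0>0$, which excludes $p=0$.

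If $p<n$ and the rate is $\lambda\gamma$, the same Jacobian forces $-\lambda>-1+\omega$. The limiting Jacobian at infinity is $-I+BK$. Its eigenvalues have real part at most $-1+c+o(1)$, which is less than $-1+\omega$ by hypothesis. This forces $p=0$, a contradiction.

Finally, apply Part 2 of Theorem IV.4 with modules of one neuron. By Lemma IV.3,
$$L_0K_*-\Pi_{\mathcal S}=c^{-1}BK_*\Pi_{\mathcal S^\perp}\to0,$$
and so $\|S\|\to1$. ∎

## VI. Discussion

For linear reservoirs, training moves the excited eigenvalues to the imaginary axis [3]. For fast, weakly driven nonlinear reservoirs, it moves the network to a nilpotent bifurcation point and stores the data in the unfolding of that point. The ridge parameter sets the dimension of the dominant manifold. The matrix $J_*$ decides whether the manifold attracts, apart from the marginal case of further imaginary eigenvalues. Global dominance is attainable for first-order dynamics and is incompatible with hidden variables.

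The results have three limitations. They are asymptotic in $\varepsilon$ and assume exact data, and we give no numerical bound on how small $\varepsilon$ must be. For $k\ge2$, the dictionary contains only terms of weight below $k$, so Lorenz dynamics observed through its first coordinate alone is not covered. For unstructured connectivity at order-one gain, we have proved admissibility only for first-order quadratic models. Whether dense random reservoirs are admissible for all orders and degrees is open, and is now a question about the single matrix $J_*$.
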